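# A Short Proof of a Stability Criterion for Supervisory Control of Networked Systems with Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demirel, Briat and Johansson gave linear matrix inequalities (LMIs) that certify exponential stability, with a prescribed decay rate, of a linear system that switches between two delay intervals with a sufficiently large average dwell-time. This paper gives a short proof of their theorem under the same hypotheses. Dividing the LMI variables by their comparison constant at every switch makes them nonincreasing in time, and a constant delay cannot increase the energy of a signal measured with a nonincreasing weight. One integration along the whole trajectory then gives the result. No Lyapunov-Krasovskii functional, reciprocally convex lemma or dwell-time theorem is needed. A variant proves their mean-square criterion for two-state Markov switching, after restoring a transition-rate factor that appears in their derivation but not in their statement.

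## 1. Introduction

When a feedback loop is closed over a shared network, the delay depends on the load and can jump from one range to another. A supervisor can exploit this by selecting a different gain for each range. The closed loop is then a switched system with a time-varying delay.

Demirel, Briat and Johansson [1, Theorem 2.3] showed that stability of this system under average dwell-time switching can be certified by LMIs. Their proof follows the usual route for switched delay systems, see *e.g.* [2]. It introduces a nine-term Lyapunov-Krasovskii functional for each mode and differentiates it. The derivative is bounded using Jensen's inequality and the reciprocally convex lemma of [3], and converted to LMIs by Schur complements. The modes are finally joined by the dwell-time theorem of [4].

Later work has refined the integral inequalities on this route. Several are compared in [5], and [6] dispenses with reciprocally convex lemmas while retaining a functional. The trajectory-based method of [7] treats switched delay systems through a Halanay-type inequality and leads to different conditions. Closest in spirit to the present argument is the theory of integral quadratic constraints [8], which describes a delay by the energy inequalities it satisfies [9]–[11].

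In this paper, we prove the theorem of [1] by a single energy estimate that runs through all the switches. The hypotheses say that each positive definite LMI variable grows by at most a factor $\mu$ at a switch. After multiplication by $\mu^{-N(t)}$, where $N(t)$ counts the switches, these variables are nonincreasing. Every delayed term in the LMI is then dominated, after integration, by its undelayed counterpart. The only other inequality needed is that of Cauchy-Schwarz.

The ingredients have precedents. Monotone weights were used for time-varying gains by Freedman and Zames [12], and the factor $\mu^{-N(t)}$ occurs in weighted $L_2$-gain estimates for switched systems [13], [2]. The bound (10) below is that of [3], obtained here in one step. The exponential change of variables and the use of its two extreme coefficients are taken from [1], which follows [14]. Our contribution is to combine these ideas into a direct proof.

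Section 2.1 describes the model, and Section 2.2 states and proves the theorem. Section 3, which is not needed for that proof, adapts the argument to two-state Markov switching. Section 4 concludes.

*Notation:* We write $\|v\|$ for the Euclidean norm and $|v|_W^2\triangleq v^\top Wv$ for $W\ge0$. The set of symmetric positive definite $n\times n$ matrices is $\mathbb S^n_{++}$, and $X^{\mathcal S}\triangleq X+X^\top$. A block determined by symmetry is marked $\star$, and $\mathrm{col}$ stacks vectors.

## 2. Deterministic Switched Systems

### 2.1. System Modeling

Fix $0\le h_1<h_2<h_3$ and let $\delta_k\triangleq h_{k+1}-h_k$. The closed loop is

$$
\begin{aligned}
\dot x(t)&=Ax(t)+A_{\sigma(t)}\,x\big(t-\tau_{\sigma(t)}(t)\big), && t\ge0,\\
x(t)&=\varphi(t), && t\in[-h_3,0],
\end{aligned}\tag{1}
$$

where $A,A_1,A_2\in\mathbb R^{n\times n}$ and $\varphi$ is continuous. In the supervisory setting, $A_i=BK_i$. The signal $\sigma$ takes values in $\{1,2\}$ and has finitely many jumps on bounded intervals.

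Each delay $\tau_k$ is measurable with values in $[h_k,h_{k+1}]$. While mode $k$ is inactive, we set $\tau_k=h_k$. Solutions are locally absolutely continuous for $t\ge0$ and satisfy (1) almost everywhere.

**Definition 2.1.** System (1) is *exponentially stable with decay rate* $\lambda>0$ under $\sigma$ if, for some $\gamma>0$, all its solutions satisfy

$$
\|x(t)\|\le\gamma\, e^{-\lambda(t-t_0)}\|x(t_0)\|_{\mathcal C},\qquad t\ge t_0\ge0 .
$$

Here $\|x(t_0)\|_{\mathcal C}$ is the essential supremum of $\max\{\|x\|,\|\dot x\|\}$ on $[t_0-h_3,t_0]$. It is taken to be infinite if $x$ is not Lipschitz there.

**Definition 2.2** ([4]). Let $N_\sigma(t,t_0)$ count the jumps of $\sigma$ in $(t_0,t)$. We write $\sigma\in\mathcal S[\tau_a]$, and call $\tau_a>0$ an *average dwell-time*, if for some $N_0>0$

$$
N_\sigma(t,t_0)\le N_0+\frac{t-t_0}{\tau_a},\qquad t>t_0\ge0 .
$$

### 2.2. Exponential Stability Analysis Using Nonincreasing Weights

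Given $\alpha>0$, put $A_\alpha\triangleq A+\alpha I_n$ and $\xi(t)\triangleq e^{\alpha t}x(t)$. In mode $i$,

$$
\dot\xi(t)=A_\alpha\xi(t)+\varrho A_i\,\xi\big(t-\tau_i(t)\big),\qquad
\varrho=e^{\alpha\tau_i(t)}\in[e^{\alpha h_i},e^{\alpha h_{i+1}}].\tag{2}
$$

We write the LMIs of [1] in block form. Let $E_{ik}\triangleq\varrho A_i$ for $k=i$ and $E_{ik}\triangleq0$ otherwise, and define

$$
\Gamma_i(\varrho)\triangleq\begin{bmatrix}\Omega_i&F_i^\top G_i\\ \star&-D_i\end{bmatrix},\qquad
W_{ik}\triangleq\begin{bmatrix}T_{ik}&Z_{ik}\\ \star&T_{ik}\end{bmatrix},
$$

where

$$
\Omega_i=\begin{bmatrix}
\Phi_i&P_iE_{i1}&P_iE_{i2}&S_{i1}&S_{i2}&0\\
\star&-\Upsilon_{i1}^{\mathcal S}&0&\Upsilon_{i1}^\top&\Upsilon_{i1}&0\\
\star&\star&-\Upsilon_{i2}^{\mathcal S}&0&\Upsilon_{i2}^\top&\Upsilon_{i2}\\
\star&\star&\star&-\Xi_{i1}&Z_{i1}&0\\
\star&\star&\star&\star&-\Xi_{i2}&Z_{i2}\\
\star&\star&\star&\star&\star&-\Xi_{i3}
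\end{bmatrix}
$$

and

$$
\begin{aligned}
F_i&=\begin{bmatrix}A_\alpha&E_{i1}&E_{i2}&0&0&0\end{bmatrix},
&\Upsilon_{ik}&=T_{ik}-Z_{ik},\\
G_i&=\begin{bmatrix}h_1S_{i1}&\delta_1T_{i1}&h_2S_{i2}&\delta_2T_{i2}\end{bmatrix},
&\Xi_{i1}&=Q_{i1}+S_{i1}+T_{i1},\\
D_i&=\mathrm{diag}(S_{i1},T_{i1},S_{i2},T_{i2}),
&\Xi_{i2}&=Q_{i2}+R_{i1}+S_{i2}+T_{i1}+T_{i2},\\
\Phi_i&=(P_iA_\alpha)^{\mathcal S}+\textstyle\sum_{k=1}^2(Q_{ik}+R_{ik}-S_{ik}),
&\Xi_{i3}&=R_{i2}+T_{i2}.
\end{aligned}
$$

**Theorem 2.3.** *Let $\alpha>0$ and $\mu>1$. Suppose that $P_i,Q_{ik},R_{ik},S_{ik},T_{ik}\in\mathbb S^n_{++}$ and $Z_{ik}\in\mathbb R^{n\times n}$ satisfy, for all $i,j,k\in\{1,2\}$,*

$$
\Gamma_i(e^{\alpha h_i})<0,\qquad\Gamma_i(e^{\alpha h_{i+1}})<0,\qquad W_{ik}\ge0,\tag{3}
$$

$$
P_i\le\mu P_j,\quad Q_{ik}\le\mu Q_{jk},\quad R_{ik}\le\mu R_{jk},\quad S_{ik}\le\mu S_{jk},\quad T_{ik}\le\mu T_{jk}.\tag{4}
$$

*Then there are $\beta>\alpha$ and $\gamma>0$, independent of $\sigma$, $\tau_1$, $\tau_2$ and $\varphi$, such that*

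$$
\|x(t)\|\le\gamma\,\mu^{N_\sigma(t,t_0)/2}\,e^{-\beta(t-t_0)}\,\|x(t_0)\|_{\mathcal C},\qquad t\ge t_0\ge0.\tag{5}
$$

*Consequently, over $\mathcal S[\tau_a]$, system (1) is*

*(i) exponentially stable with decay rate $\alpha$ if $\tau_a\ge\dfrac{\ln\mu}{2(\beta-\alpha)}$;*

*(ii) exponentially stable with some positive decay rate if $\tau_a\ge\dfrac{\ln\mu}{2\alpha}$.*

The hypotheses are those of [1, Theorem 2.3], and (i) gives its conclusion. Part (ii) covers the range $\tau_a>\ln\mu/\alpha$ for which the proof in [1] asserts exponential stability.

**Proof.** On $\mathcal S[\tau_a]$, estimate (5) gives the rate $\beta-\ln\mu/(2\tau_a)$, which implies (i) and (ii). By continuity, the strict inequalities in (3) persist when $\alpha$ is increased slightly. It therefore suffices to prove (5) with $\alpha$ in place of $\beta$. We translate time so that $t_0=0$, and assume $\|x(0)\|_{\mathcal C}<\infty$.

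*Step 1: Evaluate the LMI on the trajectory.* Fix a time $t$ at which (2) holds, let $i=\sigma(t)$, and omit the index $i$ from the matrices. Define

$$
\begin{aligned}
p_k(t)&\triangleq|\xi(t)|^2_{Q_k}+|\xi(t)|^2_{R_k}+h_k^2|\dot\xi(t)|^2_{S_k}+\delta_k^2|\dot\xi(t)|^2_{T_k},\\
q_k(t)&\triangleq|\xi(t-h_k)|^2_{Q_k}+|\xi(t-h_{k+1})|^2_{R_k}
+h_k\!\int_0^{h_k}\!|\dot\xi(t-s)|^2_{S_k}\,ds
+\delta_k\!\int_{h_k}^{h_{k+1}}\!|\dot\xi(t-s)|^2_{T_k}\,ds .
\end{aligned}\tag{6}
$$

Each term of $q_k$ is the matching term of $p_k$ with its signal delayed, or an average of such terms. We claim that

$$
2\xi^\top P\dot\xi\le\sum_{k=1}^2(q_k-p_k).\tag{7}
$$

Write $y_k=\xi(t-\tau_k(t))$, $z_k=\xi(t-h_k)$ and $d_k=\mathrm{col}(z_k-y_k,\;y_k-z_{k+1})$, and let

$$
\psi=\mathrm{col}(\xi,y_1,y_2,z_1,z_2,z_3),\qquad
w=\mathrm{col}(h_1\dot\xi,\delta_1\dot\xi,h_2\dot\xi,\delta_2\dot\xi).
$$

Since $\Gamma(\varrho)$ is affine in $\varrho$, it is negative definite at $\varrho=e^{\alpha\tau_i(t)}$. For this value, $F\psi=\dot\xi$ and $\dot\xi^\top Gw=w^\top Dw$. The quadratic form of $\Gamma(\varrho)$ at $\mathrm{col}(\psi,w)$ is therefore

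$$
\psi^\top\Omega\psi+w^\top Dw
=2\xi^\top P\dot\xi+\sum_{k=1}^2\Big(p_k-|z_k|^2_{Q_k}-|z_{k+1}|^2_{R_k}-|\xi-z_k|^2_{S_k}-|d_k|^2_{W_k}\Big)\le0.\tag{8}
$$

The equality is read off block by block, using

$$
|d_k|^2_{W_k}=|z_k|^2_{T_k}+|z_{k+1}|^2_{T_k}+y_k^\top\Upsilon_k^{\mathcal S}y_k
-2y_k^\top\Upsilon_k^\top z_k-2y_k^\top\Upsilon_kz_{k+1}-2z_k^\top Z_kz_{k+1}.
$$

Since $\xi-z_k=\int_0^{h_k}\dot\xi(t-s)\,ds$, the Cauchy-Schwarz inequality gives

$$
|\xi-z_k|^2_{S_k}\le h_k\int_0^{h_k}|\dot\xi(t-s)|^2_{S_k}\,ds.\tag{9}
$$

Likewise $d_k=\int_{h_k}^{h_{k+1}}u(s)\,ds$, where $u(s)$ equals $\mathrm{col}(\dot\xi(t-s),0)$ for $s\le\tau_k(t)$ and $\mathrm{col}(0,\dot\xi(t-s))$ otherwise. As $W_k\ge0$ and one block of $u(s)$ always vanishes,

$$
|d_k|^2_{W_k}\le\delta_k\int_{h_k}^{h_{k+1}}|u(s)|^2_{W_k}\,ds
=\delta_k\int_{h_k}^{h_{k+1}}|\dot\xi(t-s)|^2_{T_k}\,ds.\tag{10}
$$

Inserting (9) and (10) in (8) proves (7).

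*Step 2: Make the weights nonincreasing.* Values of $\sigma$ at isolated times do not affect $x$, so take $\sigma$ left-continuous and equal to $\sigma(0^+)$ for $t\le0$. Let $N(t)=N_\sigma(t,0)$ for $t>0$ and $N(t)=0$ otherwise.

Multiply (7) by $\mu^{-N(t)}$. Then (7) holds, almost everywhere on $t>0$, with the weights in (6) and (7) redefined as

$$
P(t)=\mu^{-N(t)}P_{\sigma(t)},\qquad Q_k(t)=\mu^{-N(t)}Q_{\sigma(t)k},
$$

and similarly $R_k(t)$, $S_k(t)$, $T_k(t)$. By (4), each of these weights $X(t)$ is nonincreasing in $t$. Hence, for $f\in\{\xi,\dot\xi\}$, $0\le s\le h_3$ and $b>0$,

$$
\int_0^b|f(t-s)|^2_{X(t)}\,dt\le\int_0^b|f(t-s)|^2_{X(t-s)}\,dt\le\int_{-h_3}^b|f(t)|^2_{X(t)}\,dt.\tag{11}
$$

Applying this to the four terms of $q_k$, and integrating over $s$ in the last two, gives $\int_0^bq_k\,dt\le\int_{-h_3}^bp_k\,dt$.

*Step 3: Integrate.* The function $|\xi(t)|^2_{P(t)}$ has derivative $2\xi^\top P(t)\dot\xi$ between switches and can only jump downwards. Thus

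$$
|\xi(b)|^2_{P(b)}\le|\xi(0)|^2_{P(0)}+\sum_{k=1}^2\int_0^b(q_k-p_k)\,dt
\le|\xi(0)|^2_{P(0)}+\sum_{k=1}^2\int_{-h_3}^0p_k\,dt .
$$

On $[-h_3,0]$, both $\|\xi\|$ and $\|\dot\xi\|$ are at most $(1+\alpha)\|x(0)\|_{\mathcal C}$, so the right side is at most a fixed multiple of $\|x(0)\|^2_{\mathcal C}$. The left side is at least $\mu^{-N(b)}e^{2\alpha b}\|x(b)\|^2\min_i\lambda_{\min}(P_i)$. This is the required estimate. $\square$

**Remark 1.** Merely continuous histories are also covered. Gronwall's inequality bounds $\|x(t_0+h_3)\|_{\mathcal C}$ by a fixed multiple of $\sup_{[t_0-h_3,t_0]}\|x\|$. Applying (5) from time $t_0+h_3$ shows that (5) holds with this supremum in place of $\|x(t_0)\|_{\mathcal C}$, for a larger $\gamma$.

**Remark 2.** For constant weights, the integrals over $[b-s,b]$ given away in (11) add up to the integral terms of the functional in [1]. This agrees with the known correspondence between Lyapunov and input-output criteria [15]. The proof above uses only the sign of these terms, so they need not be constructed, differentiated or followed from one switch to the next.

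## 3. Stochastic Switched Systems

For Markov switching, [1] constructs a second functional, which contains triple integrals. Here it suffices to replace monotonicity in (11) by the Markov property. Transition probabilities over a delay interval also appear, inside a Lyapunov functional, in [16, Section 5.7].

### 3.1. System Model

In (1), replace $\sigma$ by a right-continuous process $r$ on $\{1,2\}$ that is a homogeneous Markov chain with respect to a filtration $(\mathcal F_t)$, with generator $[\pi_{ij}]$. The delays $\tau_k(t)\in[h_k,h_{k+1}]$ are progressively measurable. The initial mode and the Lipschitz initial function are deterministic. Then $\xi$ and the right side of (2) are adapted, and have deterministic bounds on bounded intervals.

Let $\eta\triangleq\max_i|\pi_{ii}|$, attained at $i=\kappa$, and set

$$
\epsilon_{1,i}\triangleq h_i^2+\eta\,\frac{h_2^3-h_1^3}{2},\qquad
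\epsilon_{2,i}\triangleq\delta_i^2+\eta\max\{\delta_1,\delta_2\}\,\frac{h_3^2-h_1^2}{2}.
$$

### 3.2. Exponential Stability Analysis Using Transition Probabilities

**Theorem 3.1.** *Let $\alpha>0$. Suppose that $P_i,Q_i,R_i,S,T,\mathcal Q,\mathcal R\in\mathbb S^n_{++}$ and $Z\in\mathbb R^{n\times n}$ satisfy, for $i\in\{1,2\}$ and $\varrho\in\{e^{\alpha h_i},e^{\alpha h_{i+1}}\}$,*

$$
\begin{bmatrix}T&Z\\ \star&T\end{bmatrix}\ge0,\qquad
\sum_j\pi_{ij}Q_j\le\mathcal Q,\qquad\sum_j\pi_{ij}R_j\le\mathcal R,
$$

$$
\begin{bmatrix}
\bar\Phi_i&\varrho P_iA_i&S&0&\sqrt{\epsilon_{1,i}}\,A_\alpha^\top S&\sqrt{\epsilon_{2,i}}\,A_\alpha^\top T\\
\star&-\Upsilon^{\mathcal S}&\Upsilon^\top&\Upsilon&\sqrt{\epsilon_{1,i}}\,\varrho A_i^\top S&\sqrt{\epsilon_{2,i}}\,\varrho A_i^\top T\\
\star&\star&-(Q_i+S+T)&Z&0&0\\
\star&\star&\star&-(R_i+T)&0&0\\
\star&\star&\star&\star&-S&0\\
\star&\star&\star&\star&\star&-T
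\end{bmatrix}<0,\tag{12}
$$

*where $\Upsilon=T-Z$, $\bar\Phi_i=(P_iA_\alpha)^{\mathcal S}+\sum_j\pi_{ij}P_j+\bar Q_i+\bar R_i-S$ and*

$$
\bar Q_i=Q_i+h_2\mathcal Q+\eta\delta_1Q_\kappa,\qquad
\bar R_i=R_i+h_3\mathcal R+\eta\delta_2R_\kappa.\tag{13}
$$

*Then there is $\gamma>0$ such that the system of Section 3.1 satisfies $\mathbb E\|x(t)\|^2\le\gamma e^{-2\alpha t}\|x(0)\|^2_{\mathcal C}$ for all $t\ge0$.*

**Proof.** Define $q_i$ by (6) with $S_i=S$ and $T_i=T$, and put

$$
\bar p_i\triangleq|\xi|^2_{\bar Q_i}+|\xi|^2_{\bar R_i}+\epsilon_{1,i}|\dot\xi|^2_S+\epsilon_{2,i}|\dot\xi|^2_T .
$$

With $i=r(t)$ and $\varrho=e^{\alpha\tau_i(t)}$, evaluate (12) at $\mathrm{col}(\xi,y_i,z_i,z_{i+1},\sqrt{\epsilon_{1,i}}\,\dot\xi,\sqrt{\epsilon_{2,i}}\,\dot\xi)$. As in Step 1, (9) and (10) give

$$
2\xi^\top P_i\dot\xi+\sum_j\pi_{ij}|\xi|^2_{P_j}\le q_i-\bar p_i .
$$

The process $P_{r(t)}-\int_0^t\sum_j\pi_{r(u)j}P_j\,du$ is a martingale, so the product rule (Dynkin's formula) yields

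$$
\mathbb E|\xi(b)|^2_{P_{r(b)}}\le|\xi(0)|^2_{P_{r(0)}}+\mathbb E\int_0^b\big(q_{r(t)}-\bar p_{r(t)}\big)\,dt.\tag{14}
$$

The transition probabilities of the chain are $m_{ij}(s)=\mathbf 1_{i=j}+\pi_{ij}g(s)$, where $g(s)=\int_0^se^{-(\pi_{12}+\pi_{21})u}\,du$. Let $X\ge0$ be constant, $f\in\{\xi,\dot\xi\}$ and $0\le s\le h_3$. Shifting time by $s$ and conditioning on $\mathcal F_t$ gives the analogue of (11):

$$
\mathbb E\int_0^b\mathbf 1_{r(t)=j}\,|f(t-s)|_X^2\,dt
\le\int_{-h_3}^0|f(t)|_X^2\,dt+\mathbb E\int_0^bm_{r(t)j}(s)\,|f(t)|_X^2\,dt.\tag{15}
$$

Apply (15) to each term of $q_j$ and sum over $j$. Let $\ell$ be the mode other than $\kappa$. Since $g(0)=0$, $0\le g'\le1$, $|\pi_{ij}|\le\eta$ and $\pi_{i1}=-\pi_{i2}$, the four resulting coefficients on the event $r(t)=i$ satisfy

$$
\begin{aligned}
\sum_jm_{ij}(h_j)Q_j&=Q_i+g(h_\ell)\sum_j\pi_{ij}Q_j+\pi_{i\kappa}\big(g(h_\kappa)-g(h_\ell)\big)Q_\kappa\le\bar Q_i,\\
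\sum_jm_{ij}(h_{j+1})R_j&=R_i+g(h_{\ell+1})\sum_j\pi_{ij}R_j+\pi_{i\kappa}\big(g(h_{\kappa+1})-g(h_{\ell+1})\big)R_\kappa\le\bar R_i,\\
\sum_jh_j\int_0^{h_j}m_{ij}\,ds&=h_i^2+\pi_{i2}\Big(\delta_1\int_0^{h_1}g\,ds+h_2\int_{h_1}^{h_2}g\,ds\Big)\le\epsilon_{1,i},\\
\sum_j\delta_j\int_{h_j}^{h_{j+1}}m_{ij}\,ds&\le\delta_i^2+\eta\max\{\delta_1,\delta_2\}\int_{h_1}^{h_3}s\,ds=\epsilon_{2,i}.
\end{aligned}
$$

The upper bounds are exactly the coefficients of $\bar p_i$. Only the initial terms of (14) and (15) remain, so $\mathbb E|\xi(b)|^2_{P_{r(b)}}$ is at most a fixed multiple of $\|x(0)\|^2_{\mathcal C}$. Since $P_i>0$ and $\xi(b)=e^{\alpha b}x(b)$, the claim follows. $\square$

**Remark 3.** Theorem 3.1 is the criterion of [1, Theorem 3.2] with the two factors $\eta$ in (13) restored. In the arXiv version of [1], these factors are present in the functional and in its generator, but absent from the final LMI. Theorem 3.1 covers the printed LMI when $\eta\le1$. We make no claim about the printed LMI when $\eta>1$. This does not affect Theorem 2.3.

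## 4. Conclusion

The average dwell-time criterion of [1] follows, under its original hypotheses and with its prescribed decay rate, from evaluating the LMI on one vector, applying Cauchy-Schwarz, and integrating against nonincreasing weights. The single inequality (11) handles the delays and the switches together. Replacing it by its Markov analogue gives the two-state mean-square criterion in the form (12)–(13).
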